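\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\VA}{\textnormal{V-BFS}_{approx}}
\newcommand{\VE}{\textnormal{V-BFS}_{exact}}

\title{Three Phases of Bidirectional Breadth-First Search\\ on Geometric Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments indicate that the running time of bidirectional Breadth-First Search (BFS) is governed by two features of a network: the heterogeneity of its degrees and the locality of its edges. Geometric Inhomogeneous Random Graphs (GIRGs) have one parameter for each, the power-law exponent $\tau$ and the decay exponent $\alpha$. We determine the running time of vertex-balanced bidirectional BFS between two random connected vertices of a GIRG with $\mathrm{Poisson}(n)$ vertices and the standard connection probability. With high probability it is $n^{\rho+o(1)}$, where $\rho$ is as follows.

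If $\tau>3$ and $1<\alpha<2$, then $\rho=\alpha/2$ at every density above the percolation threshold. If $\tau>3$ and $\alpha>2$, then $\rho=1$, provided that the dimension is at least two and the density is a large enough constant. If $2<\tau<3$, then $\rho=(\tau-2)/(\tau-1)$, an exponent that Cerf et al.\ found as an upper bound. Thus locality does not affect the exponent below $\tau=3$, while above $\tau=3$ it produces every exponent between $1/2$ and $1$. In both regimes with $\tau>3$, no algorithm that is correct on all graphs achieves a smaller exponent, even if it only has to approximate the distance within a factor $1+o(1)$. The main ingredient is a growth law for the first regime: until a large BFS ball saturates, doubling its radius raises its size to the power $2/\alpha+o(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Searching for a shortest path from both of its ends is an idea that is more than fifty years old~\cite{pohl}. How much it saves depends on the network. On random graphs without geometry, Borassi and Natale~\cite{bn} showed that balanced bidirectional Breadth-First Search (BFS) takes time $n^{1/2+o(1)}$ if the degrees have finite variance, and at most $n^{(4-\tau)/2+o(1)}$ if they follow a power law with exponent $\tau\in(2,3)$. On Euclidean random graphs it takes linear time, while on hyperbolic random graphs with $\tau\in(2,3)$ it is sublinear again~\cite{hyperbolic}. Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller~\cite{cerf} balanced the two searches after every vertex. For $\tau\in(2,3)$ they obtained time $n^{1/2+o(1)}$ for a shortest path, and $n^{(\tau-2)/(\tau-1)+o(1)}$ for a path with at most one extra edge. Sublinear bounds are also known under expansion assumptions~\cite{alon,bw}. Results on instance optimality~\cite{hhrtt,bertram} compare bidirectional search with other algorithms on the same input, but do not say how large its cost is.

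Most real networks lie between these extremes. Bl\"asius and Fischbeck~\cite{bf} arranged thousands of networks by the \emph{heterogeneity} of their degrees and the \emph{locality} of their edges. They found that these two quantities largely predict the runtime exponent of bidirectional BFS, and that Geometric Inhomogeneous Random Graphs (GIRGs)~\cite{girg} reproduce the picture. Cerf et al.\ repeated the experiment for their algorithms. They saw no influence of locality for $\tau<3$, and their slow instances had $\tau>3$, outside the range of their theorems. This leaves open the question that the experiments pose: what is the exponent as a function of heterogeneity and locality? To our knowledge, it has not been determined for any model that moves gradually from the $\sqrt n$ of independent edges to the $n$ of Euclidean graphs.

We answer this question in three regimes. In a GIRG, every vertex $v$ has a power-law weight $W_v$ and a position $x_v$ in a $d$-dimensional torus of volume $n$. Two vertices are adjacent with probability $\min\{1,\lambda W_uW_v/\|x_u-x_v\|^d\}^\alpha$. The larger $\alpha>1$ is, the more local are the edges. The constant $\lambda$ controls the density, and $\lambda_c$ denotes the percolation threshold. See Section~\ref{sec:model} for the formal definition.

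\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllll}
\hline
Regime & Degrees & Locality & Further assumptions & Exponent $\rho$\\
\hline
I & $2<\tau<3$ & $1<\alpha\le\infty$ & none & $(\tau-2)/(\tau-1)$\\
II & $\tau>3$ & $1<\alpha<2$ & $\lambda>\lambda_c$ & $\alpha/2$\\
III & $\tau>3$ & $2<\alpha\le\infty$ & $d\ge2$, $\lambda\ge\lambda_0(d)$ & $1$\\
\hline
\end{tabular}
\end{center}

Here $\lambda_0(d)$ is a sufficiently large constant. Our first theorem concerns the algorithm $\VA$ of~\cite{cerf}, which stops as soon as the two searches meet.

\begin{theorem}\label{thm:main}
Let $\G$ be a GIRG in regime I, II or III, and let $s_0,s_1$ be uniformly random vertices. They are connected with probability $\Omega(1)$. Conditioned on this, with high probability the cost of $\VA(\G,s_0,s_1)$ is $n^{\rho+o(1)}$.
\end{theorem}

The theorem gives both an upper and a lower bound. As $\tau$ increases to $3$, the exponent tends to $1/2$, and it then jumps to $\min\{\alpha,2\}/2$. Below the jump only heterogeneity matters, and above it only locality does. The upper bound in regime~I is stated in~\cite{cerf}, with a proof for Chung-Lu graphs and an informal argument for GIRGs. We supply a proof for GIRGs and show that the bound is tight. Our main contribution is regime~II.

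For $\tau<3$, the bounds in~\cite{cerf} improve polynomially if one accepts an extra edge, and adjacency queries can speed up the exact algorithm. In the other two regimes neither of these helps, and no other general-purpose method does.

\begin{theorem}\label{thm:optimal}
Let $\G$ be a GIRG in regime II or III, and let $s_0,s_1$ be uniformly random vertices, conditioned on being connected. For every $\eps>0$ there is $\delta>0$ such that with high probability the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\VE(\G,s_0,s_1)$ finds a shortest path at cost $n^{\rho+o(1)}$.
\item Consider any randomized algorithm with degree, neighbor and adjacency queries that, on every graph and pair of vertices, approximates their distance within a factor $1+\delta$ with probability at least $2/3$. On $(\G,s_0,s_1)$ it makes at least $n^{\rho-\eps}$ queries in expectation.
\end{enumerate}
\end{theorem}

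Both theorems rest on a precise description of BFS balls in regime~II. We write $B(v,k)$ for the set of vertices at graph distance less than $k$ from $v$.

\begin{theorem}\label{thm:growth}
In regime II there is a deterministic, concave, strictly increasing function $g\colon(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:scaling}
g(2x)=\tfrac{2}{\alpha}\,g(x)\qquad\text{for all }x>0
\end{equation}
and the following property. Let $s_0,s_1$ be uniformly random vertices, conditioned on being connected. Then with high probability $\dist(s_0,s_1)=(1+o(1))\,g^{-1}(\log n)$ and
\[
\log|B(s_i,k)|=(1+o(1))\min\{g(k),\log n\},
\]
uniformly in $i\in\{0,1\}$ and $k\ge\log\log n$.
\end{theorem}

We do not know $g$ explicitly, and we do not need to. By~\eqref{eq:scaling}, a ball whose radius is half the distance has $n^{\alpha/2+o(1)}$ vertices, whatever $g$ is.

Theorem~\ref{thm:growth} continues a line of work on long-range percolation, where vertices have no weights. Put $\gamma:=\log_2(2/\alpha)$. Biskup~\cite{biskup04} proved that distances there are $(\log n)^{1/\gamma+o(1)}$, and the growth of balls was bounded in~\cite{trapman,biskup11}. Asymptotics with a scaling relation like~\eqref{eq:scaling} were obtained by Biskup and Lin~\cite{bl} for a continuum model, and by Biskup and Krieger~\cite{bk} for the lattice with all nearest-neighbor edges present. Weights make lower bounds on distances harder. The bound of Lakis, Lengler, Petrova and Schiller~\cite{llps} gives the exponent $1/\gamma$ for $\alpha<\tau-2$, and they conjectured it for all $\tau>3$; see~\cite{cdk,fpp} for recent related work. Theorem~\ref{thm:growth} implies this exponent for our model, but we make no priority claim for it. Knowing distances even up to a constant factor would not suffice here, because a constant factor in the radius changes the size of a ball polynomially.

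\paragraph*{Proof idea}
Any two vertices are adjacent with probability $\Omega(n^{-\alpha})$, so two BFS layers with many more than $n^{\alpha/2}$ vertices are joined by an edge. The difficulty in regime~II is to show that the searches cannot meet much earlier, although by then both are far larger than $\sqrt n$. We prove that if a ball has size $N$, then the ball of twice the radius has size at least about $N^{2/\alpha}$. This doubling lemma needs no information on the shape of the ball. It makes $k^{-\gamma}\log|B(s,k)|$ almost increasing as $k$ doubles. In the infinite version of the model we also bound this quantity from above. Hence it converges, so the doubling inequality is eventually almost an equality. Lifting the BFS from the torus to $\R^d$ carries this over to the finite graph. Deducing a scaling relation from a one-sided inequality follows the strategy of~\cite{bl}, where it is applied to distances. Our upper bound cuts paths at their longest edge, as in~\cite{trapman,biskup11}. This step fails in the presence of heavy vertices, so at every scale we remove them first and restore them afterwards by a geometric series.

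\paragraph*{Scope of the results}
We use a Poisson number of vertices and the explicit connection probability above, whereas~\cite{cerf} fixes the number of vertices and specifies the probability up to constant factors. We do not treat $\tau=3$, nor $\alpha=2$ with $\tau>3$, nor the parameters excluded in the table.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} collects notation and tools, Section~\ref{sec:algorithms} recalls the algorithms, and Section~\ref{sec:model} introduces the model. In Section~\ref{sec:proofs} we prove Theorem~\ref{thm:growth} (Subsections~\ref{sec:upper}--\ref{sec:law}) and then analyze the runtimes (Subsections~\ref{sec:strong}--\ref{sec:heavy}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
An event holds \emph{with high probability (whp)} if its probability tends to $1$ as $n\to\infty$. The constants $c,C>0$ may depend on the model parameters and may change from line to line. Balls are open: $B(v,k)=\{u:\dist(u,v)<k\}$ for real $k>0$. A subscript indicates the graph where necessary. The total weight of a vertex set $S$ is $W(S)$.

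\subsection{Probabilistic tools}
We use the Chernoff bounds for $X=\sum_z f(z)$, where $z$ runs over a Poisson process and $0\le f\le1$. They state that $\pr(X\le\E X/2)\le e^{-\E X/8}$, and that $\pr(X\ge t)\le2^{-t}$ for $t\ge2e\,\E X$.

The Mecke formula~\cite{lp} says that the expected number of $r$-tuples of distinct Poisson points with some property is obtained by adding $r$ points to the process and integrating the probability of the property against the intensity.

Finally, let $Y$ be a function of independent Bernoulli variables with means $q_v$, and suppose that changing the variable $v$ changes $Y$ by at most $m_v$. Then the Efron-Stein inequality gives $\operatorname{Var}Y\le\sum_vq_vm_v^2$.

\section{Algorithms}\label{sec:algorithms}

A BFS keeps a queue of \emph{discovered} vertices. It \emph{expands} the first vertex of the queue by reading its adjacency list and appending the undiscovered neighbors. As in~\cite{cerf}, these are appended in random order, so we take the adjacency lists to be ordered independently and uniformly at random. Vertices are discovered and expanded in the same order, the \emph{BFS order}.

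The algorithm $\VA(\G,s_0,s_1)$ runs one BFS from $s_0$ and one from $s_1$. In each step, the side that has discovered fewer vertices expands one vertex. The algorithm stops when the two discovered sets intersect or one side is exhausted. If the sets intersect, $\VE$ may in addition expand the rest of the current layer of one side, which consists of vertices that are already discovered. On every graph, the first algorithm returns a path of length at most $\dist(s_0,s_1)+1$ and the second a shortest path, if a path exists~\cite{cerf}. The \emph{cost} of a run is the sum of the degrees of the expanded vertices.

\begin{observation}\label{obs:cost}
Let $0<D=\dist(s_0,s_1)<\infty$ and $M=\max_i|B(s_i,\lceil D/2\rceil+1)|$. Both algorithms have cost at least $\min_i|B(s_i,D/2)|-1$. Every vertex expanded by $\VA$ is among the first $M$ vertices in the BFS order of its side.
\end{observation}
\begin{proof}
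When the searches meet, some side $i$ has discovered a vertex at distance at least $D/2$, and hence all of $B(s_i,D/2)$. Before they meet, some side $i$ has not yet expanded all of $B(s_i,\lceil D/2\rceil)$. That side has discovered at most $M$ vertices, and so has the side that is selected.
\end{proof}

In Theorem~\ref{thm:optimal}(ii), a query asks for the degree of a vertex, for the $j$-th entry of its adjacency list, or whether two vertices are adjacent. Approximating a distance $D$ within a factor $1+\delta$ means returning a number in $[D,(1+\delta)D]$.

\section{Graph Model}\label{sec:model}

\begin{definition}[GIRG~\cite{girg}]
Fix $d\ge1$, $\tau>2$, $\alpha\in(1,\infty]$, $\lambda>0$, and a random variable $W\ge1$ with density $\Theta(w^{-\tau})$. Consider the $d$-dimensional torus of volume $n$ with the maximum norm, and let $\mu$ be the product of Lebesgue measure and the law of $W$. The vertices $v=(x_v,W_v)$ of $\G=(\mathcal V,\mathcal E)$ form a Poisson process of intensity $\mu$. Given the vertices, each pair is an edge independently with probability
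\[
p(u,v)=\min\Big\{1,\frac{\lambda W_uW_v}{\|x_u-x_v\|^d}\Big\}^{\alpha}.
\]
\end{definition}

For $\alpha=\infty$ this probability is $0$ or $1$. Integrating over a position gives
\begin{equation}\label{eq:marginal}
\int p(u,v)\,dx_v=\Theta(\min\{W_uW_v,n\}).
\end{equation}
A Poisson variable of mean $n$ is within $o(1)$ in total variation of its shifts by $1$ and $2$. We may therefore treat uniformly random vertices as vertices that are \emph{added} to the process, with independent random positions and weights.

The graph $\G_\infty$ is defined in the same way on $\R^d$, with an added root $o$ at the origin. We write $\theta(\lambda)$ for the probability that the component of $o$ is infinite, and $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$. For $\alpha<2$ this threshold is finite in every dimension~\cite{dw}.

\subsection{Basic properties of GIRGs}

An \emph{exploration} starts from finitely many added vertices, which count as discovered. In each step it selects a discovered vertex, based on what it has seen, and expands it by revealing its neighbors with their positions and weights. The first lemma describes what remains random.

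\begin{lemma}\label{lem:explore}
Condition on an exploration whose set of expanded vertices is $A$. Then the undiscovered vertices form a Poisson process of intensity $\prod_{u\in A}(1-p(u,z))\,\mu(dz)$, and pairs of unexpanded vertices are edges independently with probability $p$. The same holds with any smaller intensity in place of $\mu$. Moreover, if the exploration always satisfies $W(A)\le M$, then for every $f\ge0$ the Poisson vertices $z$ that it discovers satisfy
\begin{equation}\label{eq:firstmoment}
\E\sum_z f(W_z)\le CM\,\E[Wf(W)].
\end{equation}
\end{lemma}
\begin{proof}
Expanding $u$ splits the undiscovered process by independent thinning into neighbors and non-neighbors of $u$. These are independent Poisson processes, and only pairs containing $u$ are examined. This gives the first claims by induction. By~\eqref{eq:marginal}, the step contributes at most $CW_u\E[Wf(W)]$ in conditional expectation to the sum in~\eqref{eq:firstmoment}.
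\end{proof}

We tile the torus with equal cubes of side length between $\lambda^{1/d}/2$ and $\lambda^{1/d}$, called \emph{cells}. The vertices of a cell form a clique.

\begin{lemma}\label{lem:typical}
With high probability, $\G$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $n/2\le|\mathcal V|\le2n$ and $|\mathcal E|\le n\log n$, and the largest weight is $n^{1/(\tau-1)+o(1)}$.
\item Every vertex satisfies $\deg(v)\le W_v\log^2n$ and $W_v\le(\deg(v)+1)\log^2n$.
\item Every cell has at most $\log n$ vertices, and $\Omega(n)$ cells have at least three.
\item If $\tau>3$, then every vertex set $S$ spans at most $|S|\log n$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from the Chernoff bounds and Markov's inequality. By~\eqref{eq:marginal}, the degree of an added vertex of weight $w\le n$ is Poisson with mean $\Theta(w)$. The Chernoff bounds and the Mecke formula give (ii). A Poisson variable of bounded mean exceeds $\log n$ with probability $n^{-\omega(1)}$, and the cells are independent, which gives (iii). For $\tau>3$, the number of neighbors of $v$ that are at least as heavy as $v$ is Poisson with mean at most $C\,\E[W^2]$. So whp it is at most $\log n$ for all $v$. Charging each edge to its lighter endpoint gives (iv).
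\end{proof}

The model on $\R^d$ without the root is ergodic under translations. It is also an irreducible stationary marked random connection model, since $p=1$ at distance at most $\lambda^{1/d}$. Therefore the following result applies.

\begin{theorem}[Chebunin and Last~\cite{cl}]\label{thm:unique}
Almost surely, $\G_\infty$ has at most one infinite component.
\end{theorem}

We compare $\G$ and $\G_\infty$ through two couplings. The first is the usual local one. The second holds for all radii at once and is in the spirit of the covering argument of Benjamini and Schramm~\cite{bs}.

\begin{lemma}\label{lem:lift}
Let $s$ be a vertex added to $\G$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $k$, there is a coupling in which whp $B(s,k)$ and $B(o,k)$ coincide, including edges, weights and positions relative to the root.
\item There is a coupling in which $|B(s,k)|\le|B(o,k)|$ for all $k$. For each fixed $k$, equality holds whp.
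\end{enumerate}
\end{lemma}
\begin{proof}
(i) The cube of side length $n^{1/d}/2$ around the root is isometric in the two spaces, so we use the same graph on it. The ball $B(o,k)$ is almost surely finite. In both models, the probability that a fixed vertex has an edge longer than $n^{1/d}/8$ tends to $0$.

(ii) We run a BFS from $s$ and give each discovered vertex $u$ a \emph{lift} $\tilde u$. This is a vertex of $\G_\infty$ of the same weight whose position projects to $x_u$. We translate $s$ to the origin and set $\tilde s=o$. Whenever we expand $u$, we also expand $\tilde u$. For a point $z$ of the torus, let $\tilde z$ be its preimage closest to $\tilde u$. If $A$ is the set of previously expanded vertices, then the new neighbors of $u$ and of $\tilde u$ are Poisson processes whose densities at $z$ and $\tilde z$ satisfy
\[
p(u,z)\prod_{v\in A}(1-p(v,z))\le p(\tilde u,\tilde z)\prod_{v\in A}(1-p(\tilde v,\tilde z)).
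\]
Indeed, the first factors are equal, and projection does not increase distances. So we can generate the new neighbors of $u$ by thinning and projecting those of $\tilde u$. This embeds the BFS tree of $s$ into $\G_\infty$. For fixed $k$, the two ball sizes are ordered integers whose laws are within $o(1)$ by (i). Hence they are equal whp.
\end{proof}

\section{Proofs}\label{sec:proofs}

In Subsections~\ref{sec:upper}--\ref{sec:law} we assume regime~II. Recall that $2^\gamma=2/\alpha$, so $0<\gamma<1$.

\subsection{An upper bound on the growth of balls}\label{sec:upper}

In this subsection we work on $\R^d$. For $U\in[1,\infty]$ and added vertices $y,z$, let $\pi_k^U(y,z)$ be the probability that they are joined by a path of length at most $k$ whose inner vertices are Poisson vertices of weight at most $U$. Note that $\pi_1^U=p$. We first show that shortest paths can be cut into independent pieces.

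\begin{lemma}\label{lem:split}
Add vertices $z_0,\dots,z_r$ to a Poisson process of intensity at most $\mu$, and let $k_1,\dots,k_r\ge1$. Consider the event that some shortest path from $z_0$ to $z_r$ visits each $z_i$ after exactly $k_1+\dots+k_i$ steps, and that all its other vertices have weight at most $U$. This event has probability at most $\prod_{i=1}^r\pi^U_{k_i}(z_{i-1},z_i)$.
\end{lemma}
\begin{proof}
The case $r=1$ follows from monotonicity in the intensity. For $r>1$, expand all vertices at distance less than $k_1$ from $z_0$. The event requires that $z_1$ is at distance $k_1$, that it is reached by a suitable first piece, and that $z_2,\dots,z_r$ are farther away. This is determined by the exploration and has probability at most $\pi^U_{k_1}(z_0,z_1)$. The rest of the path is a shortest path in the graph induced by $z_1,\dots,z_r$ and the undiscovered vertices. By Lemma~\ref{lem:explore}, the induction hypothesis applies to that graph.
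\end{proof}

\begin{proposition}\label{prop:upper}
For all $k,w\ge1$ we have $\E[\,|B(o,k)|\mid W_o=w\,]\le w\exp(Ck^\gamma)$.
\end{proposition}
\begin{proof}
For $\kappa>0$ define the symmetric function
\[
\chi^U_\kappa(w,w')=\sum_{k\ge1}e^{-\kappa k}\int_{\R^d}\pi^U_k\big((0,w),(x,w')\big)\,dx,
\]
and let $\chi_\kappa=\chi^\infty_\kappa$. Since $\E[W^2]<\infty$, counting paths with~\eqref{eq:marginal} bounds the integral by $C^kww'$. So there is $\kappa_0>0$ with $\chi_{\kappa_0}(w,w')\le ww'$. For a large constant $L_0$ to be chosen below, set
\[
\kappa_{m+1}=(1+2^{-m})\kappa_m/\alpha,\qquad L_{m+1}=L_m^{2/\alpha},\qquad h_m(w)=\max\{w,L_mw^{2-\alpha}\}.
\]
Then $\kappa_m=\Theta(\alpha^{-m})$. We prove by induction that
\begin{equation}\label{eq:induction}
\chi_{\kappa_m}(w,w')\le A_mh_m(w)h_m(w'),\qquad\text{where }A_0=1,\quad A_{m+1}=C_0^{m+1}A_m^{2/\alpha}.
\end{equation}
Neither $C_0$ nor the constants in the induction step depend on $L_0$. Since $\sum_m(m+1)2^{-\gamma m}<\infty$, we have $\log A_m\le C2^{\gamma m}$.

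The case $m=0$ is clear. Assume~\eqref{eq:induction} for $m$, drop the index $m$, and let $U=L^{1/(\alpha-1)}$. Then $h(w)=Lw^{2-\alpha}$ for $w\le U$, and $h(w)=w$ for $w\ge U$.

\emph{Paths without heavy vertices.} Delete all Poisson vertices of weight more than $U$, and consider a shortest path of length at most $k$ from $(0,w)$ to $(x,w')$. It has an edge $uv$ of length at least $\|x\|/k$, and such a pair satisfies $p(u,v)\le(\lambda k^d/\|x\|^d)^\alpha W_u^\alpha W_v^\alpha$. Let $i,j\ge0$ be the lengths of the pieces before and after this edge, so that $1\le e^{\kappa k}e^{-\kappa i}e^{-\kappa j}$. We sum over $i,j$ and integrate over $u,v$. The Mecke formula and Lemma~\ref{lem:split} give
\[
\pi_k^U\big((0,w),(x,w')\big)\le\Big(\frac{\lambda k^d}{\|x\|^d}\Big)^{\alpha}e^{\kappa k}F(w)F(w'),
\qquad F(w)=w^\alpha+\E\big[\chi_\kappa(w,W)W^\alpha\one_{W\le U}\big].
\]
The term $w^\alpha$ accounts for a piece of length zero. By~\eqref{eq:induction},
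\[
F(w)\le w^\alpha+Ah(w)L\,\E[W^2]\le CA\,\tilde h(w)^\alpha,\qquad\text{where }\tilde h(w)=\max\{w,(Lh(w))^{1/\alpha}\}.
\]
Now use that $\pi_k^U\le1$ and that $\int\min\{1,b/\|x\|^d\}^\alpha dx=Cb$ for $b>0$. This yields
\[
\int\pi_k^U\big((0,w),(x,w')\big)\,dx\le Ck^de^{\kappa k/\alpha}A^{2/\alpha}\tilde h(w)\tilde h(w').
\]
As $\kappa_{m+1}-\kappa/\alpha\ge c(2\alpha)^{-m}$, summing over $k$ gives
\begin{equation}\label{eq:light}
\chi^U_{\kappa_{m+1}}(w,w')\le A'\,\tilde h(w)\tilde h(w'),\qquad\text{where }A'=C^{m+1}A^{2/\alpha}.
\end{equation}
For $w\ge U$ we have $Lh(w)=Lw\le w^\alpha$, and hence $\tilde h(w)=w$. For $w\le U$ we have $(Lh(w))^{1/\alpha}\le L^{2/\alpha}w^{2-\alpha}$. In both cases $\tilde h(w)\le h_{m+1}(w)$.

\emph{Restoring the heavy vertices.} Cut a shortest path of the full graph at its $r\ge0$ inner vertices of weight more than $U$. By the Mecke formula, Lemma~\ref{lem:split} and~\eqref{eq:light},
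\[
\chi_{\kappa_{m+1}}(w,w')\le\frac{A'\,\tilde h(w)\tilde h(w')}{1-e^{-\kappa_{m+1}}}\sum_{r\ge0}\Big(A'\,\E\big[W^2\one_{W>U}\big]\Big)^r.
\]
The denominator arises from summing over all $k$ that are at least the length of the path, and it is at least $c\alpha^{-m}$. The expectation is at most $CU^{3-\tau}$. We have $\log A'\le C2^{\gamma m}$ and $\log U=2^{\gamma m}(\log L_0)/(\alpha-1)$. So for large $L_0$, the ratio of the geometric series is at most $1/2$ for every $m$. This proves~\eqref{eq:induction} for $m+1$.

Finally, $h_m(w)\le L_mw$, so the expectation in the statement is at most
\[
1+e^{\kappa_mk}A_mL_m^2\,w\,\E[W]\le w\exp\big(C(k\alpha^{-m}+2^{\gamma m})\big).
\]
Since $\alpha=2^{1-\gamma}$, the choice $m=\lfloor\log_2k\rfloor$ completes the proof.
\end{proof}

\subsection{Doubling the radius}\label{sec:double}

The next lemma applies to an arbitrary graph to which a few random edges are added.

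\begin{lemma}\label{lem:double}
Let $H$ be any graph on at most $2n$ points of the torus with weights at least $1$. Let $\delta,\eta\in(0,1]$, let $k\ge1$ be an integer, and let $1\le N\le n^{\alpha/2}$. Suppose that $H^+\supseteq H$ contains each pair $uv$ independently with probability at least $\delta\min\{1,W_uW_v/\|x_u-x_v\|^d\}^\alpha$. Then the expected number of vertices $y$ with
\[
W(B_H(y,k))\ge N\qquad\text{and}\qquad|B_{H^+}(y,2k)|<K:=2^{-d-11}\delta\eta^2N^{2/\alpha}
\]
is at most $\eta n$.
\end{lemma}
\begin{proof}
We only need to consider the set $X$ of vertices $y$ with $W(B_H(y,k))\ge N$ and $|B_H(y,2k)|<K$. Put $\bar W_v=\min\{W_v,N\}$. For each $y\in X$, choose $S_y\subseteq B_H(y,k)$ with $N\le\bar W(S_y)\le2N$. Let $m_v$ be the number of $y\in X$ with $v\in S_y$. Any two such $y$ are at distance less than $2k$ in $H$, so $m_v<K$.

Partition the torus into equal cubes of volume $R\in[N^{2/\alpha},2^dN^{2/\alpha}]$. Define the mass of a cube $Q$ as
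\[
M(Q)=\sum_{y\in X}\bar W(S_y\cap Q)=\sum_{v\in Q}m_v\bar W_v,
\]
and call $Q$ \emph{sparse} if $M(Q)<\eta NR/4$. The sparse cubes have total mass at most $\eta Nn/4$. Hence for all but at most $\eta n/2$ vertices $y\in X$, the part of $S_y$ outside the sparse cubes has $\bar W$-weight at least $N/2$. Fix such a vertex $y$.

Call a vertex $v$ \emph{hit} if it lies in $S_y$ or has an $H^+$-neighbor in $S_y$. These events are independent for distinct $v$. Since $\bar W_u\bar W_v\le N^2\le R^\alpha$, two vertices $u,v$ of the same cube are adjacent with probability at least $\delta\bar W_u\bar W_vR^{-\alpha}$. As $1-e^{-t}\ge t/4$ for $0\le t\le2$, a vertex $v$ in the cube $Q$ is hit with probability at least
\[
q_v=\tfrac{\delta}{4}\,\bar W_v\,\bar W(S_y\cap Q)\,R^{-\alpha}.
\]
By discarding hits at random, we may assume that this probability is exactly $q_v$.

Let $Y$ be the number of $z\in X$ for which $S_z$ contains a hit vertex. All these $z$ lie in $B_{H^+}(y,2k)$. We have $\sum_{v\in S_z}q_v\le1$, so $z$ is counted with probability at least half of this sum. Therefore
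\[
\E Y\ge\frac12\sum_vq_vm_v=\frac{\delta}{8R^{\alpha}}\sum_Q\bar W(S_y\cap Q)M(Q)\ge\frac{\delta\eta}{64}N^2R^{1-\alpha}\ge\frac{32K}{\eta}.
\]
By the Efron-Stein inequality, $\operatorname{Var}Y\le K\sum_vq_vm_v\le2K\,\E Y$. Chebyshev's inequality now gives $\pr(Y<K)\le\pr(Y<\E Y/2)\le8K/\E Y\le\eta/4$. The expected number of exceptional vertices is thus at most $\eta n/2+2n\cdot\eta/4$.
\end{proof}

A GIRG can supply the additional edges itself, because removing a small fraction of its edges hardly affects a ball.

\begin{corollary}\label{cor:double}
Let $k\ge2$ be an integer and let $s$ be a uniformly random vertex of $\G$. On the event $n/2\le|\mathcal V|\le2n$, the inequality
\begin{equation}\label{eq:double}
\log|B(s,2k)|\ge\min\{2^\gamma\log W(B(s,k)),\ \log n\}-C\log k
\end{equation}
fails with probability $O(k^{-2})$, uniformly in $n$. The same bound holds for the root of $\G_\infty$, with $\log n$ replaced by $\infty$.
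\end{corollary}
\begin{proof}
Obtain $H$ by deleting each edge of $\G$ independently with probability $k^{-3}$. Each vertex of $B(s,k)$ is missing from $B_H(s,k)$ with probability at most $k^{-2}$. By Markov's inequality, $W(B_H(s,k))\ge W(B(s,k))/2$ except with probability $2k^{-2}$. Counting paths shows that $W(B(s,k))\le C^k$ except with probability $O(k^{-2})$.

Given the vertices and $H$, each pair is an edge of $\G$ independently with probability at least $k^{-3}p(u,v)$. Apply Lemma~\ref{lem:double} with $H^+=\G$, $\delta=ck^{-3}$ and $\eta=k^{-3}$, for each of the $O(k)$ values $N=\min\{2^j,n^{\alpha/2}\}$ with $1\le2^j\le C^k$. The probability that $s$ is exceptional for one of them is $O(k^{-2})$. Taking the largest $j$ with $2^j\le W(B_H(s,k))$ gives~\eqref{eq:double}. For $\G_\infty$, let $n\to\infty$ and use Lemma~\ref{lem:lift}(i).
\end{proof}

\subsection{The growth law}\label{sec:law}

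We now combine the two bounds, first in the infinite graph.

\begin{proposition}\label{prop:infinite}
There is a deterministic, continuous, non-decreasing function $g>0$ satisfying~\eqref{eq:scaling} such that almost surely, if the component of $o$ is infinite, then $\log|B(o,k)|/g(k)\to1$ as $k\to\infty$.
\end{proposition}
\begin{proof}
\emph{Existence of a limit.} Let $\ell(k)=\log|B(o,k)|$ and $b(k)=\log W(B(o,k))$. By Corollary~\ref{cor:double} and the Borel-Cantelli lemma, almost surely
\[
b(2k)\ge\ell(2k)\ge2^\gamma b(k)-C\log k
\]
for all large integers $k$. Let $x>0$ be a dyadic rational. The sequence $2^{-\gamma m}b(2^mx)$ is increasing up to summable errors, so it has a limit $g_o(x)$. The sequence $2^{-\gamma m}\ell(2^mx)$ has the same limit. Proposition~\ref{prop:upper} and Jensen's inequality give $\E\ell(k)\le Ck^\gamma$, so the limit is finite by Fatou's lemma. By construction, $g_o$ is non-decreasing and satisfies~\eqref{eq:scaling}.

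\emph{Continuity.} Let $k,k'\ge1$ be integers, and reveal $B(o,k)$ by expanding all its layers but the last. Every further vertex of $B(o,k+k')$ is reached from the last layer in at most $k'$ steps through undiscovered vertices. By Lemma~\ref{lem:explore} and Proposition~\ref{prop:upper}, the conditional expectation of $|B(o,k+k')|$ is at most $\exp(b(k)+C(k')^\gamma)$. Take $k=2^mx$ and $k'=2^my$, and apply Markov's inequality with a factor $m^2$. By the Borel-Cantelli lemma, almost surely $g_o(x+y)\le g_o(x)+Cy^\gamma$ for all dyadic $x,y>0$. Hence $g_o$ extends continuously to $(0,\infty)$. The functions $x\mapsto2^{-\gamma m}\ell(2^mx)$ are monotone, so they converge to $g_o$ uniformly on $[1,2]$. This means that $\ell(k)=g_o(k)+o(k^\gamma)$.

\emph{The limit is deterministic.} By the Mecke formula, almost surely every vertex $v$ of the unrooted graph has such a function $g_v$. If $u$ and $v$ are connected, then $B(u,k)\subseteq B(v,k+\dist(u,v))$ and vice versa, so $g_u=g_v$. By Theorem~\ref{thm:unique}, all vertices in infinite components share one function $g$. It is invariant under translations and therefore deterministic. By the Mecke formula again, $g_o=g$ almost surely if the component of $o$ is infinite.

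\emph{The limit is positive.} Fix $\lambda'\in(\lambda_c,\lambda)$ and let $\lambda_j=\lambda-2^{-j}(\lambda-\lambda')$. Couple the corresponding graphs monotonically, $H_0\subseteq H_1\subseteq\dots\subseteq\G_\infty$. Given the vertices and $H_j$, the missing pairs enter $H_{j+1}$ independently. Each does so either surely or with probability at least $(\lambda_{j+1}^\alpha-\lambda_j^\alpha)(W_uW_v/\|x_u-x_v\|^d)^\alpha$. So on the torus, Lemma~\ref{lem:double} applies with $\delta_j=c2^{-j}$. Let
\[
\eta_j=2^{-j-3}\theta(\lambda'),\qquad N_{j+1}=2^{-d-11}\delta_j\eta_j^2N_j^{2/\alpha}.
\]
If $N_0$ is a large enough integer, then $\log N_j\ge2^{\gamma j}$ for all $j$. Letting $n\to\infty$ with Lemma~\ref{lem:lift}(i), we get
\[
\pr\big(|B_{H_j}(o,2^jN_0)|\ge N_j\ \text{ and }\ |B_{H_{j+1}}(o,2^{j+1}N_0)|<N_{j+1}\big)\le2\eta_j.
\]
If the component of $o$ in $H_0$ is infinite, then $|B_{H_0}(o,N_0)|\ge N_0$. So with probability at least $\theta(\lambda')/2>0$ we have $\ell(2^jN_0)\ge2^{\gamma j}$ for all $j$. Hence $g(N_0)\ge1$, and $g>0$ everywhere by monotonicity and~\eqref{eq:scaling}.
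\end{proof}

The function $t\mapsto\log g(e^t)-\gamma t$ is continuous and periodic. Consequently,
\begin{equation}\label{eq:regular}
g(x)=\Theta(x^\gamma),\qquad\text{and}\qquad g(x')/g(x)\to1\ \text{ uniformly as }\ x'/x\to1.
\end{equation}
On the torus, the lifting bounds balls from above and the doubling inequality bounds them from below. We call a component \emph{large} if it has at least $\log n$ vertices.

\begin{proposition}\label{prop:torus}
A uniformly random vertex $s$ of $\G$ lies in a large component with probability $\theta(\lambda)+o(1)$. With high probability, if it does, then $\log|B(s,k)|=(1+o(1))\min\{g(k),\log n\}$ uniformly in $k\ge\log\log n$.
\end{proposition}
\begin{proof}
Use the coupling of Lemma~\ref{lem:lift}(ii) and write $\ell_n(k)=\log|B(s,k)|$. The probability that the component of $o$ is finite and that of $s$ is large tends to $0$. So it suffices to prove the asymptotics on the event that the component of $o$ is infinite. The upper bound then follows from Proposition~\ref{prop:infinite} and $|\mathcal V|\le2n$.

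For the lower bound, fix $\eps>0$ and a large integer $K$. Consider the event that~\eqref{eq:double} holds for all integers $k\ge K$, and that $\ell_n(k_0)\ge(1-\eps)g(k_0)$ for all integers $k_0\in[K,2K]$. By Corollary~\ref{cor:double}, Lemma~\ref{lem:lift}(ii) and Proposition~\ref{prop:infinite}, the probability that it fails tends to $0$ if first $n$ and then $K$ tends to infinity.

Given $k\ge K$, choose $m\ge0$ with $k/2^m\in[K,2K)$, and let $k_0=\lfloor k/2^m\rfloor$. Apply~\eqref{eq:double} at the radii $k_0,2k_0,\dots,2^{m-1}k_0$. If the minimum in~\eqref{eq:double} is ever attained by $\log n$, then $\ell_n(k)\ge\log n-C\log k$. Otherwise
\[
\ell_n(k)\ge2^{\gamma m}\Big(\ell_n(k_0)-C\sum_{j\ge0}2^{-\gamma j}\log(2^jk_0)\Big)\ge(1-2\eps)\,g(k)
\]
for large $K$, by~\eqref{eq:scaling} and~\eqref{eq:regular}. This proves the lower bound for $k\le(\log n)^{2/\gamma}$. At that radius $g$ exceeds $\log n$, so larger $k$ follow by monotonicity.
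\end{proof}

The last ingredient says that two sufficiently large balls touch. From now on, $D=\dist(s_0,s_1)$.

\begin{lemma}\label{lem:meet}
With high probability, $D<k+k'$ holds for all positive integers $k,k'$ that satisfy $|B(s_0,k)|\cdot|B(s_1,k')|\ge kk'n^\alpha\log^2n$.
\end{lemma}
\begin{proof}
For such $k,k'$, there are a layer $i<k$ around $s_0$ and a layer $j<k'$ around $s_1$ whose sizes multiply to at least $n^\alpha\log^2n$. Fix $i,j$, and expand the vertices at distance less than $i$ from $s_0$ and those at distance less than $j$ from $s_1$. This reveals the two layers, and whether $D\le i+j$. If $D>i+j$, then the layers are disjoint and unexpanded. By Lemma~\ref{lem:explore}, each pair between them is an edge independently with probability at least $cn^{-\alpha}$. So the probability that the layers are this large and $D>i+j+1$ is at most $e^{-c\log^2n}$. A union bound over $i,j\le2n$ completes the proof.
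\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $\eps>0$ be small. By Proposition~\ref{prop:torus}, a ball of radius $k$ with $g(k)=(1-\eps)\log n$ has $o(n)$ vertices whp. Hence whp $D\ge k$, and so $g(D)\ge(1-\eps)\log n$ if $D$ is finite.

Now take an integer $k$ with $g(k)=(\alpha/2+\eps+o(1))\log n$. By Proposition~\ref{prop:torus} and Lemma~\ref{lem:meet}, whp $D<2k$ if both $s_0$ and $s_1$ lie in large components. By Jensen's inequality, both do with probability at least $\theta(\lambda)^2-o(1)$. Conversely, the probability that they share a component that is not large is $o(1)$. Thus they are connected with probability $\Omega(1)$. Conditioned on this, whp the claimed ball sizes hold, and $g(D)=(1+o(1))\log n$ by~\eqref{eq:scaling}.

It remains to show that $g$ is concave. Fix $x,y,\eps>0$ and let $\nu=(g(x)+g(y))/(\alpha+\eps)$. We cla that $g(x+y)\ge\nu$. This is clear unless $g(x),g(y)<\nu$. In that case let $m\to\infty$, and set $\log n=2^{\gamma m}\nu$, $k=\lceil2^mx\rceil$ and $k'=\lceil2^my\rceil$. With positive probability, $|B(s_0,k)|\cdot|B(s_1,k')|\ge n^{\alpha+\eps-o(1)}$, and $D<k+k'$ by Lemma~\ref{lem:meet}, and $g(D)\ge(1-o(1))\log n$. Hence $g(k+k')\ge(1-o(1))2^{\gamma m}\nu$, which gives the claim. Letting $\eps\to0$, we get
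\[
g\big(\tfrac{x+y}{2}\big)=\tfrac\alpha2\,g(x+y)\ge\tfrac12\big(g(x)+g(y)\big).
\]
So $g$ is concave. Being unbounded, it is strictly increasing. By~\eqref{eq:scaling}, its inverse also has the second property in~\eqref{eq:regular}. Therefore $D=(1+o(1))g^{-1}(\log n)$.
\end{proof}

\subsection{Strong locality}\label{sec:strong}

In regime~III, balls grow like Euclidean balls. The upper bound below is a simplified form of Berger's renormalization argument~\cite{berger}; see~\cite{luechtrath} for general results of this kind.

\begin{lemma}\label{lem:euclid}
Assume regime III and fix $0<\eps<1/d$. Let $s$ be a uniformly random vertex and $k=n^{1/d-\eps}$. Then whp $|B(s,k)|=o(n)$, and $|B(s,k)|\ge ck^d$ if the component of $s$ is large.
\end{lemma}
\begin{proof}
\emph{Upper bound.} We work on $\R^d$, at first without the root. Let $\Lambda(z,L)$ be the cube of radius $L$ around $z$, and fix $2<\beta<\min\{\alpha,\tau-1\}$. We have $p(u,v)\le(\lambda W_uW_v/\|x_u-x_v\|^d)^\beta$ and $\E[W^\beta]<\infty$. Hence the expected number of edges longer than $L$ with an endpoint in a region of volume $V$ is at most $CVL^{d(1-\beta)}$.

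Let $N$ be a large multiple of $20$, and set $L_m=N^mL_0$ and $k_m=(N/20)^m$. Call a point $z$ \emph{$m$-bad} if some path with fewer than $k_m$ edges starts in $\Lambda(z,L_m)$, ends outside $\Lambda(z,2L_m)$, and stays in $\Lambda(z,3L_m)$. Let $q_m$ be the probability of this event. Note that $q_0=0$.

Suppose that the origin is $(m+1)$-bad, and that no edge longer than $L_m$ has an endpoint in $\Lambda(0,3L_{m+1})$. For $1\le j<N/10$, take the first vertex of norm at least $(N+10j)L_m$ on a witnessing path, and a point $z_j\in L_m\mathbb Z^d$ within distance $L_m$ of it. From that vertex, the path leaves $\Lambda(z_j,2L_m)$ by a piece that lies in $\Lambda(z_j,3L_m)$. These cubes are disjoint. If at most one $z_j$ were $m$-bad, the path would have at least $(N/10-2)k_m\ge k_{m+1}$ edges. So two of them are $m$-bad. Disjoint cubes are independent, and therefore
\[
q_{m+1}\le CN^{2d}q_m^2+CN^dL_m^{d(2-\beta)}.
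\]
If $L_0$ is large in terms of $N$, induction gives $CN^{2d}q_m\le1/2$ for all $m$, and then $q_m\to0$.

Now add the root. With probability tending to $1$, the origin is not $m$-bad, no edge longer than $L_m$ has an endpoint in $\Lambda(0,2L_m)$, and this cube has $O(L_m^d)$ vertices. In that case it contains $B(o,k_m)$. Thus whp $|B(o,k)|=O(k^{d\log N/\log(N/20)})$, which is $o(n)$ if $N$ is large. Lemma~\ref{lem:lift}(ii) transfers the bound to $\G$.

\emph{Lower bound.} Tile $\R^d$ with cubes of side length $\lambda^{1/d}/2$, so that vertices in neighboring cubes are adjacent. Declare an edge of the corresponding lattice open if both of its cubes are non-empty. For $\lambda\ge\lambda_0(d)$, the open edges dominate supercritical Bernoulli bond percolation~\cite{lss}. In that model, Antal and Pisztora~\cite{ap} showed that almost surely, for each site $z$ of the infinite cluster, all but finitely many other sites $z'$ of the cluster are at graph distance at most $C\|z-z'\|$ from $z$. The cluster has positive density by the ergodic theorem.

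If the component of $o$ is infinite, then by Theorem~\ref{thm:unique} it contains the vertices in the cubes of this cluster. So for large $k$, at least $ck^d$ vertices are reached from $o$ in fewer than $k$ steps, by paths that stay in $\Lambda(0,Ck)$. This region embeds isometrically into the torus, so $|B(s,k)|\ge ck^d$ with probability at least $\theta(\lambda)-o(1)$. This event implies that the component of $s$ is large. By Lemma~\ref{lem:lift}(ii), the latter has probability at most $\theta(\lambda)+o(1)$, and the claim follows.
\end{proof}

\subsection{Runtime and optimality for \texorpdfstring{$\tau>3$}{tau>3}}\label{sec:runtime}

In regime~III, the vertices $s_0,s_1$ are connected with probability $\Omega(1)$, because $\G$ contains a supercritical random geometric graph and thus a component of linear size~\cite{penrose}. For regime~II we showed this above. In this subsection we condition on that event. The lower bounds use only the following consequence of the previous results.

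\begin{corollary}\label{cor:half}
In regimes II and III, for every $\eps>0$ there is $\delta\in(0,1/2)$ such that whp $D\ge\log n$ and $|B(s_i,(1-\delta)D/2)|\ge n^{\rho-\eps}$ for $i\in\{0,1\}$.
\end{corollary}
\begin{proof}
In regime~II we have $g(D/2)=(\alpha/2+o(1))\log n$, so the claim follows from Theorem~\ref{thm:growth} and~\eqref{eq:regular}. In regime~III, let $\eps'>0$ be small. The first part of Lemma~\ref{lem:euclid} gives $D\ge n^{1/d-\eps'}$ whp. The second part, applied with $2\eps'$, then gives $|B(s_i,D/4)|\ge cn^{1-2d\eps'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\tau>3$ and of Theorem~\ref{thm:optimal}(i)]
The lower bound follows from Observation~\ref{obs:cost} and Corollary~\ref{cor:half}. In regime~III the cost is $O(|\mathcal E|)\le n^{1+o(1)}$.

In regime~II, Theorem~\ref{thm:growth} shows that the number $M$ in Observation~\ref{obs:cost} is $n^{\alpha/2+o(1)}$. Fix a small $\eps>0$ and let $g(k)=(\alpha/2+\eps)\log n$. Then $|B(s_i,k)|>M$ whp, so on side $i$ the algorithm $\VA$ expands only vertices of $B(s_i,k)$. Hence $\VE$ expands only vertices of $B(s_i,k+1)$. All edges at these vertices lie inside $B(s_i,k+2)$, which has $n^{\alpha/2+\eps+o(1)}$ vertices. By Lemma~\ref{lem:typical}(iv), the cost is at most $n^{\alpha/2+\eps+o(1)}$.
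\end{proof}

For general algorithms we hide a shortcut between the two balls. This is the edge-switching argument of Haeupler et al.~\cite{hhrtt}, with a detour through a random triangle to defeat adjacency queries.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(ii)]
We may assume $\eps<1/2$. Take $\delta$ from Corollary~\ref{cor:half}, applied with $\eps/3$. Fix an instance that satisfies this corollary and Lemma~\ref{lem:typical}. Let $r=(1-\delta)D/2$ and $N=\lceil n^{\rho-\eps/2}\rceil$. Let $T_i\subseteq B(s_i,r)$ consist of the first $N+1$ vertices in the BFS order from $s_i$. The sets $T_0$ and $T_1$ are disjoint, and no edge joins them.

Choose $c_i\in T_i\setminus\{s_i\}$ uniformly at random, and let $p_i$ be its parent in the BFS tree. Independently, choose $z_0z_1z_2$ uniformly from a family of $\Omega(n)$ disjoint triangles, which exists by Lemma~\ref{lem:typical}(iii). Since $N$ and all degrees are $o(n)$, with probability $1-o(1)$ the triangle avoids $T_0\cup T_1$ and the neighbors of $p_0$ and $p_1$. In that case, obtain $\G'$ by replacing the edges
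\[
p_0c_0,\quad p_1c_1,\quad z_0z_1\qquad\text{with}\qquad p_0z_0,\quad p_1z_1,\quad c_0c_1,
\]
using the same positions in the adjacency lists. The graph $\G'$ is simple and has the same degrees as $\G$. The path through $p_0,z_0,z_2,z_1,p_1$ shows that the distance of $s_0$ and $s_1$ in $\G'$ is at most $2r+2$. For large $n$ we have $(1+\delta)(2r+2)<D$, so no answer is valid for both graphs.

Run the algorithm on $\G$ and $\G'$ with the same random bits, and let $Q$ be its expected number of queries on $\G$. A query can be answered differently only if the pair it asks about, or the edge it returns in $\G$, contains one of $c_0,c_1,z_0,z_1$. The run on $\G$ is independent of these vertices, so each query has this property with probability at most $8/N$. On the other hand, the two outputs differ with probability at least $1/3$. Hence $8Q/N\ge1/3-o(1)$, and so $Q\ge n^{\rho-\eps}$.
\end{proof}

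\subsection{Runtime for \texorpdfstring{$2<\tau<3$}{2<tau<3}}\label{sec:heavy}

In regime~I we write $a=\tau-2$, so that $\rho=a/(1+a)<1/2$. The graph has a component of linear size whp~\cite{bkl}. We follow the picture of~\cite{cerf}, in which the cost of a BFS is dominated by its heaviest expanded vertex. In a GIRG the weights met by a BFS are dependent, so we justify this picture by an induction over weight scales.

For a BFS from a uniformly random vertex $s$, let $v(w)$ be the first vertex in the BFS order that has weight at least $w$. Let $\Sigma(w)$ be the total weight of the vertices before it. If there is no such vertex, then $\Sigma(w)$ is the weight of the whole component.

\begin{lemma}\label{lem:record}
Fix $\sigma\in(0,1/2)$ and $\eps>0$, and let $w=n^{\sigma+o(1)}$. Then whp $\Sigma(w)\le wn^\eps$, and $v(w)$ has weight at most $wn^\eps$ if it exists.
\end{lemma}
\begin{proof}
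Whp $W_s\le\log n$. Call a vertex \emph{heavy} if its weight is at least $w$, and \emph{light} otherwise.

\emph{A crude bound.} We first show that $\Sigma(w)\le w^6$ whp. Reveal the graph on the light vertices and run the BFS in it. This agrees with the true BFS until the latter discovers a heavy vertex. If it finds at most $w^3$ vertices, we are done. Otherwise, its first $w^3$ vertices occupy at least $w^3/\log n$ cells. Each of these cells independently contains a heavy vertex with probability $\Omega(w^{-2})$, so whp one of them does. Then $v(w)$ is discovered within $w^3$ expansions of light vertices. By Lemma~\ref{lem:typical}(ii), at most $w^4\log^2n$ vertices precede it, and all of them are light.

\emph{From one scale to the next.} Let $w'=w^a\log^3n$, and suppose that whp $\Sigma(w')\le M:=w'n^\eta$ for a constant $\eta>0$. We claim that whp
\begin{equation}\label{eq:step}
\Sigma(w)\le wn^{\eta+o(1)}\qquad\text{and}\qquad W_{v(w)}\le wn^{\eta/a+o(1)}.
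\end{equation}
Let $u=v(w')$, and let $A$ be the set of vertices before $u$. Apply~\eqref{eq:firstmoment} and Markov's inequality to the BFS, stopped before the expanded weight exceeds $M$. This shows that whp the light neighbors of $A$ have total weight at most $Mw^{1-a}\log n$, and that no neighbor of $A$ has weight more than $(M\log n)^{1/a}$. If $u$ does not exist or is heavy, then~\eqref{eq:step} follows. So assume that $w'\le W_u<w$.

By~\eqref{eq:marginal}, the Chernoff bounds and the Mecke formula, whp every vertex of weight $y\in[w',w)$ has the following properties; here we use $w^2\le n$ and $yw^{-a}\ge\log^3n$.
\begin{itemize}
\item It has at least $cyw^{-a}$ heavy neighbors.
\item At most $Cyw^{-a}/\log n$ of them have weight more than $w(\log n)^{1/a}$.
\item Its light neighbors have total weight at most $Cyw^{1-a}$.
\end{itemize}
Given the graph and the identity of $u$, the adjacency list of $u$ is still in uniformly random order. Let $z$ be its first heavy entry. Then whp $W_z\le w(\log n)^{1/a}$. The entries before $z$ have expected total weight at most $Cw$, so their total weight is at most $w\log n$ whp. Now $v(w)$ is either $z$ or a neighbor of $A$. Every earlier vertex is $s$, a light neighbor of $A$, or an entry before $z$. This proves~\eqref{eq:step}.

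\emph{Conclusion.} Let $w_0=w$ and $w_{j+1}=w_j^a\log^3n$. For a large enough constant $J$, the crude bound gives $\Sigma(w_J)\le w_J^6\le w_Jn^{a\eps/2}$ whp. Applying~\eqref{eq:step} $J$ times, with an arbitrarily small increase of $\eta$ each time, proves the lemma.
\end{proof}

For the lower bound we show that two searches of small total weight behave as if they ran in independent graphs.

\begin{lemma}\label{lem:birthday}
Fix $0<\eps<\rho$ and let $M=n^{\rho-\eps}$. Let $A_i$ be the longest prefix of the BFS order from $s_i$ with $W(A_i)\le M$, and let $S_i$ consist of $s_i$ and the neighbors of $A_i$. Then whp $S_0\cap S_1=\emptyset$.
\end{lemma}
\begin{proof}
Perform the two explorations in independent GIRGs $\G^0$ and $\G^1$, with added vertices $s_0$ and $s_1$ respectively. For every $u\in S_0$ and every vertex $z$ of $\G^1$, flip a coin with success probability $p(u,z)$. Delete the Poisson vertices of $\G^1$ that have a successful coin with $A_0$. Join the remaining vertices of $\G^1$ to the graph $\G^0[S_0]$ according to the coins. By Lemma~\ref{lem:explore}, the result is distributed as $\G$ with two added vertices. If no coin between $A_0$ and $S_1$ and no coin between $S_0$ and $A_1$ succeeds, then both explorations are unchanged in this graph, and they are disjoint.

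The set $S_1$ is independent of $A_0$, and its law is invariant under translations. Averaging over a random translation and using~\eqref{eq:marginal} and~\eqref{eq:firstmoment}, we see that a coin between $A_0$ and $S_1$ succeeds with probability at most
\[
\E\sum_{z\in S_1}\min\Big\{1,\frac{CMW_z}{n}\Big\}\le o(1)+CM\,\E\Big[W\min\Big\{1,\frac{MW}{n}\Big\}\Big]\le o(1)+\frac{CM^{1+a}}{n^a}=o(1).
\]
The coins between $S_0$ and $A_1$ are treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $2<\tau<3$]
Let $\eps>0$ be small. By Lemma~\ref{lem:birthday}, whp the searches can meet only after some side has expanded total weight more than $n^{\rho-\eps}$. By Lemma~\ref{lem:typical}(ii), this costs at least $n^{\rho-\eps}/(2\log^2n)$.

For the upper bound, let $w=n^{\rho+\eps}$ and $w^+=wn^{3\eps}$, and apply Lemma~\ref{lem:record} to both sides and both values. The heaviest vertex of $\G$ has weight $n^{1-\rho+o(1)}$, so it is adjacent to all other vertices of weight at least $w$. Hence the algorithm stops at the latest when both sides have expanded their vertex $v(w)$. As long as it runs, some side has not done so, and by Lemma~\ref{lem:typical}(ii) that side has discovered at most $wn^{2\eps}$ vertices. A side that has expanded its vertex $v(w^+)$ has discovered at least $w^+/\log^2n>wn^{2\eps}$ vertices, so it is never selected again. Therefore each side expands total weight at most $2w^+n^\eps$, and the cost is at most $n^{\rho+5\eps+o(1)}$.
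\end{proof}

\end{document}
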